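# Deconvolution in Kullback–Leibler loss without a lower bound on the density

Claude

*Autonomous unpublished manuscript*

## Abstract

Known optimal rates for deconvolution in Kullback–Leibler loss assume a bounded log-density. We determine what happens when the density may vanish or has tails. The errors have independent ordinary smooth coordinates of order $\nu$. The lower bounds also require a positive error density with regular tails.

When a power $f^\theta$, $0<\theta\le1$, of a density on $[0,1]^d$ lies in a large enough ball of $B^s_{p,q}$ with $s>d/p$, we find the minimax exponent, which has four regimes. For $d=1$ and $p\ge2$ the rate is the slower of $n^{-2s/(2s+2\nu+1)}$ and $n^{-s/(2s+\theta(2\nu+1))}$, with no logarithmic factor when the two differ. For exponentially decaying densities on $\mathbb R^d$ whose logarithm has local Hölder norms of polynomial growth, the exponent stops at $1/2$, however large the smoothness. An estimator based on local moment matching attains these exponents without knowing the smoothness. For Laplace errors, an explicit integral gives the local minimax risk at every density of the latter kind, up to logarithmic factors.

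**Keywords:** Deconvolution, Kullback–Leibler divergence, Hellinger distance, Minimax rate, Adaptive estimation, Besov space

**AMS classifications:** Primary 62G07; secondary 62C20, 41A25

## 1 Introduction

In density deconvolution one observes
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
and wishes to recover the density $f$ of the iid vectors $X_i\in\mathbb R^d$. The errors are iid and independent of the $X_i$. We assume that their coordinates are independent, with a known common density $f^\epsilon$ and characteristic function $\varphi$. The density of $Y_i$ is denoted by $f^Y$.

The problem is well understood for norm losses. For $d=1$, a density of smoothness $s$ and $|\varphi(t)|\asymp|t|^{-\nu}$, the classical squared error rate is $n^{-2s/(2s+2\nu+1)}$ (Fan, 1991; Pensky and Vidakovic, 1999; Fan and Koo, 2002). Lepski and Willer (2019) treat multivariate $L^p$ losses. Recent work covers adaptation in $L^1$ (Scricciolo, 2026) and $L^2$ rates for likelihood methods (Di Marzio, Fensore, Passamonti and Pulcini, 2026).

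An estimate that is to serve as a probability model is more naturally judged by the Kullback–Leibler divergence $\Delta(f;g)=\int f\log(f/g)$. Building on Barron and Sheu (1991), Koo and Chung (1998) and Koo (1999) studied this loss with indirect data. Bigot and Van Bellegem (2006), our starting point, combined information projection with wavelet thresholding to obtain an adaptive positive estimator. These results assume that $\log f$ is bounded on a compact set. The divergence then behaves like a squared $L^2$ distance, and the classical rate reappears. Wager (2015) studies a deviance loss for Gaussian errors in a local perturbation model.

A bounded log-density excludes zeros and tails, which are where the divergence differs from a norm. Without measurement error, the restriction can be lifted at little cost in Hellinger loss. The usual rate holds if $\sqrt f$ is smooth (Barron, Birgé and Massart, 1999). It also holds, up to logarithms, for smooth log-densities on the line under tail conditions (Kruijer, Rousseau and van der Vaart, 2010). Birgé (1986) and Patschkowski and Rohde (2016) describe the effect of low density when $f$ itself is smooth. To our knowledge, the corresponding minimax rates for deconvolution have not been determined.

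We find these rates, and they are not the classical ones. Put
$$r=d(\nu+1/2).$$
An oscillation of height $\beta$ and width $h$ cannot be detected when $n\beta^2h^{2r}\lesssim f^Y$, and missing it costs $\beta^2/f$ per unit volume. With direct data, $f^Y=f$ and the level of the density cancels. With errors, observations from regions of high density spill into regions of low density, so that $f^Y$ can be much larger than $f$. Under the assumptions below, this has three consequences.

1. Smoothness of $\sqrt f$, a standard way to obtain positive estimators (Pinheiro and Vidakovic, 1997), never gives the classical rate over a large ball. Theorem 4.1 finds the exponent for every power $f^\theta$, $0<\theta\le1$, when $s>d/p$.
2. Smoothness of $\log f$ on $\mathbb R^d$ gives the classical exponent only for $s\le r$. Beyond that point the exponent is $1/2$ (Theorem 4.2).
3. For Laplace errors and smooth log-densities, the difficulty at each $f$ is governed by the local sample size $nf^2/f^Y$ (Theorem 4.3).

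The upper bounds use the first of the following assumptions, and the lower bounds use the second. In both, $\nu>0$.

**Assumption 1.1** *For all $t$, $|\varphi(t)|\ge c(1+|t|)^{-\nu}$.*

**Assumption 1.2** *For all $t$, $|\varphi(t)|\le C(1+|t|)^{-\nu}$. The density $f^\epsilon$ is bounded away from zero on compact sets. For some $R$ and some integer $k\ge\nu$, it is of class $C^k$ on $\{|y|>R\}$, where $|(f^\epsilon)'|+|(f^\epsilon)^{(k)}|\le Cf^\epsilon$.*

Both hold for the symmetric gamma laws, $\varphi(t)=(1+t^2)^{-\nu/2}$. The case $\nu=2$ is the Laplace law.

The main tool is a pointwise alternative. Suppose that two densities have close local moments at some scale. Then at each point, either their $\theta$-th powers agree up to the approximation error, or the densities themselves agree up to the moment error. This lets us use all the smoothness of $f^\theta$ even where $f$ has much less, as at the zero of $|x|^{2/\theta}$.

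Other ingredients are borrowed. Local exponential fits go back to Loader (1996) and Hjort and Jones (1996). Our choice of window follows Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). Fitting under multiscale constraints is in the spirit of Nemirovski (2000), who analyses it by interpolation inequalities, and of Davies and Kovac (2001).

Section 2 introduces local moments and Section 3 defines the estimator. The results are stated in Section 4 and proved in Section 5. Section 6 gives examples, and the appendix contains the lemmas.

## 2 Local moments for deconvolution

Fix an integer $N\ge1$. Throughout, $0<s\le N$ and $1\le p,q\le\infty$. The constants $c,C$ may change from line to line and do not depend on $n$.

Let $\mathcal P$ be the space of polynomials of degree at most $N$. Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$, said to be of level $j$. Members of $\mathcal D_0$ are called unit cubes. We write $x_Q$ for the lower corner of a cube $Q$ and $\|\cdot\|_Q$ for the supremum norm on it. Put
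$$\delta_Q(u)=\min_{P\in\mathcal P}\|u-P\|_Q,$$
and let $\delta_j(u)$ be the step function equal to $\delta_Q(u)$ on each $Q\in\mathcal D_j$.

Besov norms on a unit cube are defined through the modulus of smoothness of order $N+1$, and $\mathcal C^s=B^s_{\infty,\infty}$. We need two standard facts. First, if $s>d/p$,
$$\|u\|_\infty+\sup_{j\ge0}2^{js}\|\delta_j(u)\|_p\le C\|u\|_{B^s_{p,q}}.\tag{2.1}$$
Indeed, the errors $e_Q$ of best approximation in $L^p(Q)$ have $\ell^p$ norm over $\mathcal D_i$ at most $C2^{-is}\|u\|_{B^s_{p,q}}$ (DeVore and Popov, 1988). For $Q\in\mathcal D_j$, telescoping gives
$$\delta_Q(u)\le C\sum_{i\ge j}2^{id/p}\max\{e_{Q'}:Q'\in\mathcal D_i,\ Q'\subset Q\},$$
and (2.1) follows.

Second, let $b_1,\dots,b_K$ be supported in a fixed compact subset of $(0,1)^d$, with uniformly bounded derivatives up to order $N+1$. For disjoint cubes $Q_i$ of side $h$ in a unit cube,
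$$\Big\|\sum_i b_i\big((\cdot-x_{Q_i})/h\big)\Big\|_{B^s_{p,q}}\le Ch^{-s}(Kh^d)^{1/p}.\tag{2.2}$$
This holds because the modulus of smoothness at $t$ is at most $C(Kh^d)^{1/p}\min(1,t/h)^{N+1}$. For $p=q=\infty$, the same argument applies to $b_i$ that are only bounded in $\mathcal C^s$.

Let $w\in C^\infty(\mathbb R^d)$ be a probability density supported in $[0,1]^d$ and positive in its interior. For $Q\in\mathcal D_j$ and a multi-index $|\alpha|\le N$, set
$$W_{Q,\alpha}(x)=2^{jd}z^\alpha w(z),\qquad z=2^j(x-x_Q).$$
The local moments of a function $g$ form the vector $c_Q(g)=(\int gW_{Q,\alpha})_\alpha$. We measure it in the maximum norm, so that $|c_Q(g)|\le\|g\|_Q$.

Under Assumption 1.1, let $U_{Q,\alpha}$ be the function whose Fourier transform is that of $W_{Q,\alpha}$ divided by $\prod_i\varphi(t_i)$. Then $\mathbb E\,U_{Q,\alpha}(x+\epsilon_1)=W_{Q,\alpha}(x)$, and
$$\hat c_Q=\Big(\frac1n\sum_{i=1}^nU_{Q,\alpha}(Y_i)\Big)_\alpha$$
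is unbiased for $c_Q(f)$. For an integer $l\ge d\nu/2$, the multiplier $1/\prod_i\varphi(t_i)$ is bounded by $C2^{jd\nu}(1+4^{-j}|t|^2)^l$. This is the symbol of a differential operator, which preserves the disjointness of supports. Plancherel's identity and Fourier inversion therefore give
$$\Big\|\sum_{Q\in\mathcal D_j}a_QU_{Q,\alpha}\Big\|_2^2\le C2^{2jr}\sum_Qa_Q^2,\qquad\|U_{Q,\alpha}\|_\infty\le C2^{j(r+d/2)}.\tag{2.3}$$

## 3 Estimation by local moment matching

### 3.1 Local fits

For $0<\theta\le1$, put $m=1/\theta$ and $\Lambda(t)=|t|^m\operatorname{sign}t$. The value $\theta=0$ stands for the logarithm. The local families on a cube $Q$ are
$$\mathcal E_\theta(Q)=\{\Lambda(P):P\in\mathcal P\},\qquad\mathcal E_0(Q)=\{0\}\cup\{e^P:P\in\mathcal P,\ \sup_QP-\inf_QP\le1\}.$$
They are stable under restriction to subcubes.

Fix a unit cube $Q_0$, a finest level $J$ and thresholds $\tau_j=\tau2^{jr}$. A dyadic cube $Q\subset Q_0$ of level at most $J$ is *accepted* if some $g\in\mathcal E_\theta(Q)$ satisfies
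$$|c_{Q'}(g)-\hat c_{Q'}|\le2\tau_j\quad\text{for all }j\le J\text{ and all }Q'\in\mathcal D_j,\ Q'\subset Q.\tag{3.1}$$
On each maximal accepted cube, choose such a $g$ measurably and let $\hat g=g_+$. Elsewhere let $\hat g=0$. We shall analyse this fit under the condition
$$\|f\|_{Q_0}\le\tau_J,\qquad|\hat c_Q-c_Q(f)|\le\tau_j\quad\text{for all }j\le J,\ Q\in\mathcal D_j,\ Q\subset Q_0.\tag{3.2}$$

### 3.2 From local fits to a density

For densities on the cube, let $D=[0,1]^d$ and let $\pi$ be the uniform density. For densities on $\mathbb R^d$, let $D=[-\lceil\log^2n\rceil,\lceil\log^2n\rceil]^d$ and let $\pi$ be a product of Cauchy densities.

Unless stated otherwise, $\tau=A\log n/\sqrt n$ with $A\ge1$, and $J$ is the least integer with $2^{Jr}\ge\sqrt n$. We compute $\hat g$ on each unit cube of $D$ and define the density
$$\hat f\ \propto\ \min(\hat g,n)\,\mathbb 1_D+\pi/n.\tag{3.3}$$
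With $A=1$, it depends on $\theta$ and $N$, but not on the smoothness or the radius of the class.

## 4 Minimax rates of convergence

For a class $F$ of densities, let $R_n(F)=\inf_{\tilde f}\sup_{f\in F}\mathbb E\Delta(f;\tilde f)$, the infimum being over estimators that are densities. Define $R_n^{\rm Hel}(F)$ in the same way with the loss $\int(\sqrt f-\sqrt{\tilde f})^2$. Then $R_n^{\rm Hel}\le R_n$. We prove lower bounds for the former and upper bounds for the latter, so each result holds for both losses.

All statements are for $n$ large enough, and $M_0$ denotes a sufficiently large constant.

### 4.1 Smooth powers of the density

Let $F^s_{p,q}(\theta,M)$ be the set of densities on $[0,1]^d$ with $\|f^\theta\|_{B^s_{p,q}}\le M$. Put $\bar s=s-d/p$ and
$$\rho_1=\frac s{s+r},\qquad\rho_2=\frac s{2(s+\theta r)},\qquad\rho_3=\frac{\bar s+d/2}{\bar s+r},\qquad\rho_4=\frac{\bar s+\theta d}{2(\bar s+\theta r)}.$$
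Let $\rho=\min_i\rho_i$. Note that $\rho<1/2$.

**Theorem 4.1** *Let $0<\theta\le1$, $s>d/p$ and $F=F^s_{p,q}(\theta,M)$.*

*(a) Under Assumption 1.2, if $M\ge M_0$, then $R_n^{\rm Hel}(F)\ge cn^{-\rho}$.*

*(b) Under Assumption 1.1, the estimator (3.3) with $A=1$ satisfies*
$$\sup_{f\in F}\mathbb E\Delta(f;\hat f)\le Cn^{-\rho}\log^4n.$$

*(c) Under Assumption 1.1, if $\rho_1$ or $\rho_2$ is strictly smaller than the other three exponents, then $R_n(F)\le Cn^{-\rho}$. This is the case whenever $p\ge2$ and $s\ne(1-2\theta)r$.*

The exponents $\rho_1$ and $\rho_3$ are the dense and sparse exponents of $L^2$ deconvolution. The exponents $\rho_2$ and $\rho_4$ come from regions of low density. For $p\ge2$, the classical exponent $\rho_1$ survives if and only if $s\le(1-2\theta)r$. At the endpoint $\theta=1$, $\rho$ is the known exponent for the unsquared $L^1$ loss, which dominates the squared Hellinger distance.

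### 4.2 Smooth log-densities

Let $F^s_{p,q}(0,M)$ be the set of densities on $[0,1]^d$ with $\|\log f\|_{B^s_{p,q}}\le M$. These are the classes of Bigot and Van Bellegem (2006). Let $G^s(M)$ be the set of positive densities on $\mathbb R^d$ such that
$$f(x)\le Me^{-|x|/M},\qquad\|\log f\|_{\mathcal C^s(Q)}\le M(1+|x_Q|)^M\quad\text{for all }Q\in\mathcal D_0.$$
Any given finite mixture of normal densities belongs to $G^s(M)$ for $M$ large. Put $\rho_0=\min(\rho_1,1/2)$.

**Theorem 4.2** *Suppose that Assumptions 1.1 and 1.2 hold and that $M\ge M_0$.*

*(a) We have*
$$R_n^{\rm Hel}(G^s(M))\ge\max\big\{n^{-\rho_1}(\log n)^{-C},\ n^{-1/2}e^{-C\sqrt{\log n}}\big\}.$$
*The estimator (3.3) with $\theta=0$ and $A=1$ has risk at most $n^{-\rho_0}(\log n)^C$ on $G^s(M)$. Hence $R_n(G^s(M))=n^{-\rho_0+o(1)}$.*

*(b) With constants and a range of $n$ that do not depend on $M$,*
$$R_n(F^s_{\infty,\infty}(0,M))\le(M\log n)^Cn^{-\rho_0}.$$
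*If $s>r$, then for all $p,q$,*
$$R_n^{\rm Hel}(F^s_{p,q}(0,M))\ge c\min\{e^{cM}n^{-\rho_1},\ n^{-1/2}\}.$$

Thus, when $s>r$, the constant in any bound $C(M)n^{-\rho_1}$ must grow at least exponentially with the radius.

### 4.3 The risk at a given density

Define
$$\Psi_n(f)=\int f\,\min\Big\{1,\Big(\frac{f^Y}{nf^2}\Big)^{\rho_1}\Big\}.$$
Let $\mathcal N(f_0)$ be the set of densities $f$ with $\|\log(f/f_0)\|_{\mathcal C^s(Q)}\le1$ for every unit cube $Q$. On this set $\Psi_n(f)\asymp\Psi_n(f_0)$.

**Theorem 4.3** *Let $f^\epsilon(y)=e^{-|y|}/2$. There is an estimator $\tilde f$, whose tuning depends on the class only through $s$ and $M$, such that*
$$\mathbb E\Delta(f;\tilde f)\le(\log n)^C\Psi_n(f)\qquad\text{for every }f\in G^s(M).$$
*Conversely,*
$$R_n^{\rm Hel}(\mathcal N(f_0))\ge(\log n)^{-C}\Psi_n(f_0)\qquad\text{for every }f_0\in G^s(M).$$

Since $\mathcal N(f_0)\subset G^s(M')$ for some $M'$ depending only on $M$, the two bounds identify the minimax risk over $\mathcal N(f_0)$ up to logarithms.

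**Remark 4.1** *Outside the case of Theorem 4.1(c), we do not determine the exact logarithmic factors. Adaptation to $\theta$ and super smooth errors are not treated.*

## 5 Proof of the theorems

The upper bounds are obtained for the pointwise loss
$$\ell(f,g)=\frac{(f-g)^2}{f+g}\le\min\Big\{|f-g|,\frac{(f-g)^2}f\Big\},\qquad\ell(0,0)=0.$$
Lemmas A.1 and A.2 bound the error at each point. Lemma A.3 integrates these bounds, and Lemma A.4 passes to the divergence. The random errors are controlled in Lemma A.5. All lower bounds come from Lemma A.6.

Let $f$ belong to one of our classes, with $\|f\|_\infty\le n$. Lemma A.4 with $\eta=\pi/n$ shows that (3.3) satisfies
$$\Delta(f;\hat f)\le\frac Cn+C\log n\int_D\min\{\ell(f,\hat g),2n\}.\tag{5.1}$$
For $G^s(M)$ we have used $\int_{D^c}f\le n^{-2}$ and $f\le C\pi$. By (5.1), an event of probability $n^{-2}$ adds at most $C|D|\log n/n$ to the risk. This is negligible in every case, so we may discard such events.

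### 5.1 Proof of Theorem 4.1

For $e\ge0$ put $s_e=s-e/p$ and
$$E_1(e)=\frac{e+2s_e}{r+s_e},\qquad E_2(e)=\frac{e+ms_e}{r+ms_e},\qquad\lambda_1=\frac{2r}{r+s},\qquad\lambda_2=\frac{mr}{r+ms}.\tag{5.2}$$
Then $E_i(0)=2\rho_i$ and $E_i(d)=2\rho_{i+2}$. The derivative of $E_i$ has the sign of $1-\lambda_i/p$. Consequently
$$E_i\ge2\rho\ \text{ on }[0,d],\qquad\text{and}\qquad\rho_{i+2}>\rho_i\iff\lambda_i<p.\tag{5.3}$$

Suppose that $p\ge2$. Then $\lambda_1<p$, so $\rho_3>\rho_1$. If $\lambda_2<p$, then $\rho_4>\rho_2$. Otherwise $E_2$ is nonincreasing, and $2\rho_4\ge E_2(sp)=E_1(sp)>2\rho_1$. Since $\rho_1=\rho_2$ only if $s=(1-2\theta)r$, the last assertion of (c) follows.

*Part (a).* Fix a nonzero $\chi\ge0$ in $C_c^\infty((0,1)^d)$ that vanishes on $[0,1/2]^d$. For $0<b\le1$, choose $a_b\ge0$ so that $f_*=(b+a_b\chi)^m$ is a density. The numbers $a_b$ are bounded.

For $e\in\{0,d\}$, take $K\asymp h^{e-d}$ disjoint cubes $Q_i$ of side $h$ in $[0,1/2]^d$. Consider the densities $f_\omega$ of Lemma A.6 with $\beta=b^mt$ and $t\le1/2$. We have
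$$f_\omega^\theta-f_*^\theta=b\sum_i\omega_i\{(1+t\psi_{Q_i})^\theta-1\}.$$
By (2.2), this has Besov norm at most $Cbth^{-s_e}$. Hence $f_\omega\in F$ if $bt\le h^{s_e}$ and $M\ge M_0$.

By (A.3), Lemma A.6 applies with a constant $V$. It gives the lower bound $ch^eb^mt^2$, provided $nb^{2m}t^2h^{2r}$ is small enough. Both requirements are met by each of the choices
$$b=1,\quad t=ch^{s_e},\quad h=n^{-1/(2s_e+2r)};\qquad\qquad b=h^{s_e},\quad t=c,\quad h=n^{-1/(2ms_e+2r)}.$$
They give $cn^{-E_1(e)/2}$ and $cn^{-E_2(e)/2}$. Taking $e=0$ and $e=d$ yields the four exponents.

*Part (b).* By (2.1) and Lemma A.5(a), we may assume (3.2). Put $u=f^\theta$ and $v=\hat g^\theta$. Lemma A.2(a) shows that for each $x$ and each $j\le J$,
$$|u-v|(x)\le C\delta_j(u)(x)\qquad\text{or}\qquad|f-\hat g|(x)\le C\tau2^{jr}.$$
The case $j=0$ shows that $\hat g$ is bounded by a constant. The second alternative therefore holds for all $j>J$. Lemma A.3(a) gives $\int\ell(f,\hat g)\le C\tau^{2\rho}\log^2n$. As $2\rho<1$, the claim follows from (5.1).

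*Part (c).* Take $T$ and $\gamma$ from Lemma A.3(b), and define
$$Z(g)=\max_{j\le J}2^{-jr}\Big(\sum_{Q\in\mathcal D_j,\,Q\subset D}|Q|\,|c_Q(g)-\hat c_Q|^T\Big)^{1/T}.\tag{5.4}$$
From a countable uniformly dense subset of $F$, choose $g$ with $Z(g)\le\inf_FZ+n^{-1/2}$.

By Lemma A.1(a), the functions $u=f^\theta$ and $v=g^\theta$ satisfy the alternative (A.1), with $\delta_j=C(\delta_j(u)+\delta_j(v))$ and $\xi_j=C|c_Q(f-g)|$ on $Q\in\mathcal D_j$. Put $\tau'=C(Z(f)+n^{-1/2})$. Then $\|\xi_j\|_T\le\tau'2^{jr}$ for all $j$. For $j\le J$ this is the triangle inequality, and for $j>J$ it holds because $f$ and $g$ are bounded.

Since $2\rho\gamma\le1$, Lemma A.3(b), Lemma A.5(b) and Jensen's inequality give
$$\mathbb E\int\ell(f,g)^\gamma\le C(\mathbb E\tau')^{2\rho\gamma}\le Cn^{-\rho\gamma}.$$
Let $\eta=n^{-\rho}$ and $\tilde f=(g+\eta)/(1+\eta)$. As $\gamma>1$, Lemma A.4 yields
$$\mathbb E\Delta(f;\tilde f)\le C\eta\Big(1+\eta^{-\gamma}\,\mathbb E\int\ell(f,g)^\gamma\Big)\le Cn^{-\rho}.\qquad\square$$

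### 5.2 Proof of Theorem 4.2

*Upper bounds.* If $|f-g|\le L(\tau+\tau^{\rho_1}f^{1-\rho_1})$, then
$$\ell(f,g)\le2L\tau\ \text{ where }f\le\tau,\qquad\ell(f,g)\le4L^2\tau^{2\rho_1}f^{1-2\rho_1}\ \text{ where }f>\tau.\tag{5.5}$$
The second bound is at most $4L^2\tau$ when $\rho_1\ge1/2$. Otherwise it is at most $4L^2\tau^{2\rho_1}(1+\|f\|_\infty)$.

In (a), Lemmas A.5(a) and A.2(b) give (5.5) for $\hat g$ on all of $D$, with $L=(\log n)^C$. The bound follows from (5.1).

In (b), Lemma A.2(b) gives $\|f\|_\infty\le M^C$, and we let $A$ be this bound. If $A\le n$, the same argument applies with $L=M^C$. If $A>n$, the uniform density, whose loss is at most $M$, already satisfies the claim.

*Lower bound in (b).* With $\chi$ as above, let $f_*\propto e^{z\chi}$, where $0\le z\le cM$. Then $\|\log f_*\|_{B^s_{p,q}}\le M/2$. The constant value $a$ of $f_*$ on $[0,1/2]^d$ can be any number in $[e^{-c'M},1]$. Choose
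$$a=\max(e^{-c'M},n^{-1/2}),\qquad h=\tfrac12(na^2)^{-1/(2s+2r)},\qquad\beta=cah^s,\qquad K\asymp h^{-d}.$$
By (2.2), the densities of Lemma A.6 belong to the class. That lemma gives the lower bound $ca^{1-2\rho_1}n^{-\rho_1}$. This is the claim, because $\rho_1>1/2$ when $s>r$.

*Lower bound in (a).* We prove a statement that will be used again. Let $f_0\in G^s(M)$, $x_0\in D$ and $a=f_0(x_0)$. Let $\kappa$ be the weight defined before Lemma A.6, and suppose that $f_0^Y\ge V\kappa(\cdot-x_0)$. Then
$$R_n^{\rm Hel}(\mathcal N(f_0))\ge(\log n)^{-C}\,a\min\{1,(V/(na^2))^{\rho_1}\}.\tag{5.6}$$

Take a dyadic cube $Q_*$ containing $x_0$, of side $h_0\asymp(\log n)^{-C}$ with $C$ large. For each cube $Q\subset Q_*$ of side $h$, the function
$$\zeta_Q(z)=\log\{f_0(x_Q+hz)/a\}$$
has $\mathcal C^s([0,1]^d)$ norm at most $1$. Choose
$$h=h_0\min\{1,(V/(na^2))^{1/(2s+2r)}\},\qquad\beta=cah^s,$$
and $K\asymp(h_0/h)^d$ disjoint cubes of side $h$ in $Q_*$. Apply Lemma A.6 with $f_*=f_0$.

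The function $\log(f_\omega/f_0)$ is a sum of rescaled copies of $\log(1+ch^s\psi e^{-\zeta_Q})$. The space $\mathcal C^s$ is stable under products and smooth functions, so each of these has norm $O(ch^s)$. By (2.2), $f_\omega\in\mathcal N(f_0)$ when $c$ is small. The lemma gives the lower bound $ch_0^dah^{2s}$, which proves (5.6).

Now let $f_0$ be standard normal, so that $\mathcal N(f_0)\subset G^s(M)$ for $M\ge M_0$. By (A.3) we may take $V=ce^{-C|x_0|}$. Apply (5.6) at $x_0=0$, and at a point where $f_0(x_0)=n^{-1/2}$. The latter has $|x_0|\le\sqrt{\log n}$. This gives the two terms of the maximum. $\square$

### 5.3 Proof of Theorem 4.3

For Laplace errors,
$$f^Y(y)\ge e^{-|y-x|_1}f^Y(x)\quad\text{for all }x,y.\tag{5.7}$$
Hence $f^Y\asymp p_0$ on a unit cube $Q_0$, where $p_0=\mathbb P(Y_1\in Q_0)\ge c\int_{Q_0}f$.

Let $L\ge\log^2n$ be a large power of $\log n$. By Lemma A.2(b), it can be chosen so that, on every unit cube of $D$, it exceeds the factor $H^C$ of that lemma and $\|f\|_{Q_0}\le Lp_0/2$. In particular $f^Y\ge cf/L$ on $D$. Since $f\le M$, it follows that
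$$\Psi_n(f)\ge n^{-\rho_1}(\log n)^{-C}.\tag{5.8}$$

*Lower bound.* By (5.8), at least half of $\Psi_n(f_0)$ comes from $D$. At some $x_0\in D$ the integrand is therefore at least $\Psi_n(f_0)/(2|D|)$. By (5.7), we may apply (5.6) at this point with $V=f_0^Y(x_0)$.

*Upper bound.* On each unit cube $Q_0$ of $D$, put
$$V=p_0+L/n,\qquad\hat V=\big(\#\{i:Y_i\in Q_0\}+L\big)/n.$$
Compute the fit with $\theta=0$, with $\tau=L(\hat V/n)^{1/2}$, and with the least $J$ such that $2^{Jr}\ge(n\hat V)^{1/2}$. Then replace $\hat g(x)$ by zero wherever $\hat g(x)\le3L\tau$, and define $\tilde f$ by (3.3).

The function $U_{Q,\alpha}=\prod_i(1-\partial_i^2)W_{Q,\alpha}$ is supported in $Q$, so the variance of $U_{Q,\alpha}(Y_1)$ is at most $CV2^{2jr}$. Consider the levels with $2^{jr}\le C\sqrt{nV}$. For these, also $2^{jd/2}\le C\sqrt{nV}$. By (2.3) and Bernstein's inequality, each of the events
$$V/2\le\hat V\le2V,\qquad|\hat c_Q-c_Q(f)|\le L\big(V/(2n)\big)^{1/2}2^{jr}$$
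fails with probability at most $Ce^{-cL}$. There are at most $Cn|D|$ of them. We may thus assume that all hold, and then (3.2) holds on every unit cube of $D$.

Where $f\le\tau$, Lemma A.2(b) shows that the fit is at most $3L\tau$. It is therefore set to zero, and $\ell=f$. Where $f>\tau$, setting the fit to zero adds at most $3L\tau$ to the error, so (5.5) applies with $4L$. In both cases
$$\ell(f,\hat g)\le CL^2f\min\{1,(\tau/f)^{2\rho_1}\}.$$
If $p_0\ge1/n$, then $\tau^2\le CL^3f^Y/n$ on $Q_0$. If $p_0<1/n$, then $f\le L/n$ on $Q_0$. Hence $\int_D\ell\le(\log n)^C(\Psi_n(f)+1/n)$, and we conclude by (5.1) and (5.8). $\square$

## 6 Examples

Take $d=1$ and Laplace errors, so that $r=5/2$. For $s=4$ and $p=\infty$, the minimax exponents over large balls are as follows.

| Smooth function | Exponent |
|---|---|
| $\log f$ on $[0,1]$, fixed radius (classical) | $8/13$ |
| $\log f$ on $\mathbb R$ | $1/2$ |
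| $\sqrt f$ on $[0,1]$ | $8/21$ |
| $f$ on $[0,1]$ | $4/13$ |

Both sparse regimes occur. For $p=1$ and $s=3/2$, the unique smallest exponent is $\rho_3=1/3$ when $\theta=1/10$, and $\rho_4=5/16$ when $\theta=1/3$.

Theorem 4.3 shows how lighter tails make the problem harder. In the next two examples $f^Y(x)\asymp e^{-|x|}$. Up to constants, the integrand of $\Psi_n$ is largest at the origin or where $nf^2=f^Y$. The rates are given up to logarithmic factors.

- For $f\propto(\cosh x)^{-a}$ with $a>1$, the local minimax rate is $n^{-\min\{2s/(2s+5),\,a/(2a-1)\}}$.
- For the standard normal density and any $s>5/2$, it is $n^{-1/2}\exp(-\tfrac12\sqrt{\log n})$.

## A Appendix

The first lemma is the source of the pointwise alternative. It requires no lower bound on the functions.

**Lemma A.1** *(a) Let $u,v$ be bounded measurable functions on a cube $Q$. Put*
$$E=\|u-v\|_Q,\qquad b=\|u\|_Q+\|v\|_Q,\qquad\delta=\delta_Q(u)+\delta_Q(v).$$
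*There is a constant $C_1\ge4$ such that, if $E>C_1\delta$, then*
$$\|\Lambda(u)-\Lambda(v)\|_Q\le mEb^{m-1}\le C\,|c_Q(\Lambda(u)-\Lambda(v))|.$$

*(b) If $g,g'\in\mathcal E_0(Q)$, then $\|g-g'\|_Q\le C|c_Q(g-g')|$.*

PROOF: By rescaling we may take $Q=[0,1]^d$, and we drop the subscript of the norm.

(a) By the fundamental theorem of calculus, $\Lambda(u)-\Lambda(v)=\Omega(u-v)$, where $c|u|^{m-1}\le\Omega\le mb^{m-1}$. This gives the first inequality.

For the second, assume by symmetry that $\|u\|\ge b/2$. Let $P,P'$ be best approximants of $u,v$, and let $S=P-P'$. Since $\delta<E/C_1\le b/C_1$,
$$\|S-(u-v)\|\le\delta,\qquad E/2\le\|S\|\le2E,\qquad\|P\|\ge b/4.$$

Suppose that $m>1$. The integral $\int(|P_1|-\eta)_+^{m-1}S_1^2w$ is continuous in $(\eta,P_1,S_1)$. At $\eta=0$ it is positive on the compact set of pairs in $\mathcal P$ with $\|P_1\|=\|S_1\|=1$. It is therefore bounded below on that set for all small $\eta$. We have $|u|\ge|P|-\delta$ and $\delta/\|P\|\le4/C_1$. Hence, for all large $C_1$,
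$$\int\Omega S^2w\ge cb^{m-1}E^2,$$
with $c$ independent of $C_1$. For $m=1$ this follows from the equivalence of norms on $\mathcal P$. Thus
$$\int(\Lambda(u)-\Lambda(v))Sw\ge cb^{m-1}E^2-2mb^{m-1}\delta E\ge\tfrac c2b^{m-1}E^2$$
when $C_1$ is large. The coefficients of $S$ are $O(E)$, so the left side is at most $CE|c_Q(\Lambda(u)-\Lambda(v))|$.

(b) Assume that $a=\|g\|\ge\|g'\|$, so that $g\ge a/e$. If $\|g'\|\le a/(2e)$, then $\int(g-g')w\ge a/(2e)$ while $\|g-g'\|\le a$. Otherwise $g=e^P$ and $g'=e^{P'}$ both take values in $[a/(2e^2),a]$. Then $g-g'=\Omega S$, with $S=P-P'$ and $\Omega$ in the same interval. Integrating against $Sw$ gives $a\|S\|\le C|c_Q(g-g')|$. $\square$

**Lemma A.2** *Let $\hat g$ be the fit on a unit cube $Q_0$.*

*(a) Let $\theta>0$ and assume (3.2). For every $x\in Q_0$ and $j\le J$,*
$$|f^\theta-\hat g^\theta|(x)\le C\delta_j(f^\theta)(x)\qquad\text{or}\qquad|f-\hat g|(x)\le C\tau_j.$$

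*(b) Let $\theta=0$ and $\|\log f\|_{\mathcal C^s(Q_0)}\le H$, with $H\ge2$. Then $\|f\|_{Q_0}\le H^C\int_{Q_0}f$. Under (3.2),*
$$|f-\hat g|\le H^C(\tau+\tau^{\rho_1}f^{1-\rho_1})\quad\text{on }Q_0.$$

PROOF: Call a cube $Q$ of level $j\le J$ *good* if $\|f-g^*\|_Q\le\tau_j$ for some $g^*\in\mathcal E_\theta(Q)$. The thresholds increase with the level, so under (3.2) such a $g^*$ satisfies (3.1). Good cubes are therefore accepted. All cubes of level $J$ are good, with $g^*=0$.

Let $Q$, of level $j_0$, be the maximal accepted cube containing $x$, and let $g$ be the function chosen on it. Then
$$|c_{Q'}(g-f)|\le3\tau_j\qquad\text{for }Q'\in\mathcal D_j,\ Q'\subset Q,\ j_0\le j\le J.$$

(a) Write $u=f^\theta$ and $g=\Lambda(P)$. Taking positive parts reduces both errors, so it suffices to treat $P$ and $g$. For $j\ge j_0$, the claim is Lemma A.1(a) on the cube of level $j$ containing $x$.

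Let $j<j_0$, let $Q'$ be the parent of $Q$, and put $\delta'=\delta_{Q'}(u)\le\delta_j(u)(x)$. The norms $\|\cdot\|_Q$ and $\|\cdot\|_{Q'}$ are equivalent on $\mathcal P$, so $\|u\|_{Q'}\le C(\|u\|_Q+\delta')$. Since $Q'$ is not good,
$$\tau_{j_0-1}<m\delta'(\|u\|_{Q'}+\delta')^{m-1}\le C\delta'(\|u\|_Q+\delta')^{m-1}.$$
Put $E=\|u-P\|_Q$ and $b=\|u\|_Q+\|P\|_Q$. If $E>C_1\delta'$, then $b\ge\delta'$, and Lemma A.1(a) gives
$$Eb^{m-1}\le C\tau_{j_0}\le C\delta'b^{m-1}.$$
So $E\le C\delta'$ in all cases, which is the first alternative.

(b) The space $\mathcal C^s$ embeds in the Hölder space of exponent $\min(s,1/2)$. There is therefore a constant $C_2$ such that $\log f$ oscillates by at most $1/2$ on cubes of level $j$ whenever $2^j\ge H^{C_2}$. This gives the first claim.

On such a cube containing $x$, the best approximant $P$ of $\log f$ oscillates by at most $1$. By (2.1), $|f-e^P|\le C_3Hf(x)2^{-js}$ there. Let $j$ be the least integer with
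$$2^j\ge H^{C_2}\qquad\text{and}\qquad2^{j(s+r)}\ge C_3Hf(x)/\tau.$$
The cube of level $\min(j,J)$ containing $x$ is good. Lemma A.1(b), applied on this cube to $g$ and $g^*$, gives $|g-f|(x)\le C\tau_j$. The bound follows from the choice of $j$. $\square$

The next lemma turns the alternative into a rate.

**Lemma A.3** *Let $s>d/p$. Let $u,v:[0,1]^d\to[0,B]$ be measurable, and put $f=u^m$ and $g=v^m$. For $j\ge0$, let $\delta_j,\xi_j\ge0$ be constant on the cubes of $\mathcal D_j$, with $\|\delta_j\|_p\le B2^{-js}$. Suppose that for all $x$ and $j$,*
$$|u-v|(x)\le\delta_j(x)\qquad\text{or}\qquad|f-g|(x)\le\xi_j(x).\tag{A.1}$$

*(a) If $\tau\le1/2$ and $\xi_j\le\tau2^{jr}$ for all $j$, then $\int\ell(f,g)\le C\tau^{2\rho}\log^2(1/\tau)$.*

*(b) In the case of Theorem 4.1(c), there are $T\in[2,\infty)$ and $\gamma\in(1,1/(2\rho)]$ with the following property. For any $\tau>0$, if $\|\xi_j\|_T\le\tau2^{jr}$ for all $j$, then $\int\ell(f,g)^\gamma\le C\tau^{2\rho\gamma}$.*

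PROOF: For $b\in\{2B,B,B/2,\dots\}$ and $t\in\{1,1/2,1/4,\dots\}$, let
$$S=S(b,t)=\Big\{\frac b2<u+v\le b,\quad\frac t2<\frac{|u-v|}{u+v}\le t\Big\}.$$
These sets partition $\{u\ne v\}$. On $S$ we have
$$|u-v|\asymp bt,\qquad|f-g|\asymp b^mt,\qquad\ell\asymp b^mt^2.$$
Define $h$ by $b^mt=\tau h^{-r}$.

(a) Let $c_0$ be a small constant. The sets with $h>c_0$ contribute at most $C\tau$ in total, since $\ell\le|f-g|\le C\tau$ on them. There are $O(\log^2(1/\tau))$ other sets. Take a nonempty one.

Choose $j\ge0$ with $2^{-j}\asymp h$ and $\tau2^{jr}<|f-g|$ on $S$. By (A.1), $\delta_j\ge cbt$ on every cube of $\mathcal D_j$ that meets $S$. Write $\max(|S|,h^d)=h^e$, where $0\le e\le d$. The bound on $\|\delta_j\|_p$ gives $bt\le Ch^{s_e}$. With $a=s_e/r$, this reads
$$b^{1+ma}t^{1+a}\le C\tau^a.$$
Moreover,
$$\int_S\ell\le Ch^eb^mt^2=C\tau^{e/r}b^{m(1-e/r)}t^{2-e/r}.$$
If $e\ge r$, the middle expression is at most $C\tau$. If $e<r$, put
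$$\lambda=\min\Big\{\frac{2-e/r}{1+a},\ \frac{m(1-e/r)}{1+ma}\Big\}.$$
Since $b$ and $t$ are bounded,
$$\int_S\ell\le C\tau^{e/r}(b^{1+ma}t^{1+a})^\lambda\le C\tau^{e/r+a\lambda}=C\tau^{\min\{E_1(e),E_2(e)\}}.$$
By (5.3), this is at most $C\tau^{2\rho}$. The constants are uniform in $e\in[0,d]$.

(b) Now put $a=s/r$, $\Gamma=b^{1+ma}t^{1+a}$ and $\lambda=\min(\lambda_1,\lambda_2)$. Then $a\lambda=2\rho$ and $\lambda_1\ne\lambda_2$, and $\lambda<p$ by (5.3). Hence
$$b^mt^2=\Gamma^\lambda b^{c_1}t^{c_2},$$
where one of $c_1,c_2$ is zero and the other is positive.

Choose $\gamma\in(1,1/(2\rho)]$ and finite $p_1,p_2$ with $\gamma\lambda<p_2<p_1\le p$. Put $\sigma=1-p_2/p_1$ and $T=\max\{2,sp_2/(\sigma r)\}$. With $y=\tau^a/\Gamma=h^s/(bt)$, we claim that
$$|S|\le C\min(1,y^{p_2}).\tag{A.2}$$
Only small $y$ needs proof. In that case $h^sy^{-\sigma}=bty^{1-\sigma}\le1$, so there is $j\ge0$ with $2^{-j}\asymp hy^{-\sigma/s}$. By (A.1) and Markov's inequality,
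$$|S|\le C\Big(\frac{2^{-js}}{bt}\Big)^{p_1}+C\Big(\frac{\tau2^{jr}}{b^mt}\Big)^T\le Cy^{p_2}+Cy^{\sigma rT/s}.$$
This proves (A.2). Therefore
$$\int\ell^\gamma\le C\sum_{b,t}(b^{c_1}t^{c_2})^\gamma\,\Gamma^{\gamma\lambda}\min\{1,(\tau^a/\Gamma)^{p_2}\}.$$
Sum first over the variable whose exponent $c_i$ is zero. Then $\Gamma$ runs through a geometric progression. As $0<\gamma\lambda<p_2$, the last two factors sum to at most $C\tau^{a\gamma\lambda}$. The remaining sum is a convergent geometric series. $\square$

**Lemma A.4** *Let $f$ be a density, let $g\ge0$ and $\eta>0$ be integrable functions, and let $\tilde f\propto g+\eta$. With $\ell=\ell(f,g)$,*
$$\Delta(f;\tilde f)\le C\int\big\{\eta+\ell+\ell\log_+(\ell/\eta)\big\}.$$

PROOF: Put $\Phi(a,b)=a\log(a/b)-a+b$. Applying $\log z\le z-1$ to the normalising constant gives $\Delta(f;\tilde f)\le\int\Phi(f,g+\eta)$. Where $f\le4(g+\eta)$,
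$$\Phi(f,g+\eta)\le\frac{(f-g-\eta)^2}{g+\eta}\le10(\ell+\eta).$$
Elsewhere $\ell\ge f/3$, and $\Phi(f,g+\eta)\le f\log(f/\eta)\le3\ell\log(3\ell/\eta)$. $\square$

**Lemma A.5** *Suppose that Assumption 1.1 holds, and take $\tau$ and $J$ as in Section 3.2.*

*(a) If $\|f\|_\infty\le A\sqrt{\log n}$, then (3.2) holds on all unit cubes of $D$ with probability at least $1-n^{-2}$, for $n$ beyond a value that does not depend on $A$.*

*(b) If $D=[0,1]^d$, $\|f\|_\infty\le B$ and $2\le T<\infty$, then (5.4) satisfies $\mathbb EZ(f)\le Cn^{-1/2}$.*

PROOF: We use $\|f^Y\|_\infty\le\|f\|_\infty$ and $2^{Jd/2}\le Cn^{1/(4\nu+2)}$.

(a) We have $\tau_J\ge A\log n\ge\|f\|_\infty$. By (2.3) and Bernstein's inequality, a coordinate of $\hat c_Q-c_Q(f)$ exceeds $\tau_j$ in absolute value with probability at most
$$2\exp\big(-c\min\{(\log n)^{3/2},\ n^{\nu/(2\nu+1)}\}\big).$$
There are at most $Cn|D|$ coordinates in all.

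(b) It suffices to treat one multi-index $\alpha$. Let $Z_j$ be $\sqrt n$ times the term of level $j$ in (5.4) for this index. Rosenthal's inequality and (2.3) give
$$\mathbb EZ_j^T\le C\{1+(2^{jd}/n)^{T/2-1}\}\le C.$$
Let $T'\le2$ be conjugate to $T$. By duality, $Z_j$ is the supremum of $\sum_i\{F(Y_i)-\mathbb EF(Y_i)\}$ over the functions
$$F=n^{-1/2}2^{-jr}\sum_Q|Q|a_QU_{Q,\alpha},\qquad\sum_Q|Q||a_Q|^{T'}\le1.$$
By (2.3), these satisfy $n\operatorname{Var}F(Y_1)\le C2^{-2jd/T}$ and $\|F\|_\infty\le Cn^{-1/2}2^{jd/2}$.

Let $Z$ be a supremum of sums of centred iid terms bounded by $b$, each sum having variance at most $\sigma^2$. Then $\operatorname{Var}Z\le\sigma^2+2b\,\mathbb EZ$ (Boucheron, Lugosi and Massart, 2013, Theorem 11.10). Hence $\sum_{j\le J}\operatorname{Var}Z_j\le C$, and
$$\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+\Big(\sum_j\operatorname{Var}Z_j\Big)^{1/2}\le C.\qquad\square$$

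For the last lemma, suppose that Assumption 1.2 holds. Put $\kappa_1=\min(f^\epsilon,1)$ and $\kappa(y)=\prod_i\kappa_1(y_i)$. The function $\log\kappa_1$ is locally bounded, and it is Lipschitz on each half-line outside $[-R,R]$. Hence $\kappa(y+z)\ge ce^{-C|z|}\kappa(y)$. For any density $f$ and all $x,y$, it follows that
$$f^Y(y)\ge ce^{-C|x|}\kappa(y-x)\int_{[0,1]^d}f.\tag{A.3}$$
Let $\psi_1$ be the $k$-th derivative of a nonzero function in $C_c^\infty(0,1)$, normalised by $\|\psi_1\|_\infty=1$. Put $\psi(z)=\prod_i\psi_1(z_i)$. For a cube $Q$ of side $h$, put $\psi_Q=\psi((\cdot-x_Q)/h)$.

**Lemma A.6** *Let $f_*$ be a density, and let $Q_1,\dots,Q_K$ be disjoint cubes of side $h\le1$ on which $2\beta\le f_*\le a$. Suppose that $f_*^Y\ge V\kappa(\cdot-x_{Q_i})$ for every $i$. For $\omega\in\{0,1\}^K$, put*
$$f_\omega=f_*+\beta\sum_i\omega_i\psi_{Q_i}.$$
*If $n\beta^2h^{2r}\le cV$ with $c$ small enough, then $R_n^{\rm Hel}(\{f_\omega\})\ge c'Kh^d\beta^2/a$.*

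PROOF: Let $\Theta=\psi_1(\cdot/h)\star f^\epsilon$. The Fourier transform of $\psi_1$ decays rapidly and vanishes to order $k\ge\nu$ at zero. Plancherel's identity thus gives $\|\Theta\|_2^2\le Ch^{2\nu+1}$.

On $\{|y|>R\}$ the density $f^\epsilon$ is log-Lipschitz and integrable, hence bounded. Integrating by parts $k$ times gives $|\Theta(y)|\le Ch^{k+1}\kappa_1(y)$ for $|y|>R+2$. Since $\kappa_1$ is bounded below on the remaining interval,
$$\int\Theta^2/\kappa_1\le Ch^{2\nu+1}.$$

Each $f_\omega$ is a density, and $f_\omega\ge f_*/2$. Let $\omega$ and $\omega'$ differ only in position $i$. Taking the product of the last bound over the $d$ coordinates gives
$$\int\frac{(f^Y_\omega-f^Y_{\omega'})^2}{f^Y_\omega}\le\frac{C\beta^2h^{2r}}V\le\frac{Cc}n.$$
For small $c$, the laws of the two samples are therefore within $1/2$ in total variation. On the other hand,
$$\int_{Q_i}\big(\sqrt{f_\omega}-\sqrt{f_{\omega'}}\big)^2\ge c'h^d\beta^2/a.$$
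The loss is at least the sum of its parts on the cubes, so Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives the result. $\square$
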